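# A Vanishing Physics-Informed Loss Is Compatible with Every Merton Portfolio When the Tensor Rank Is Unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lisser, Sreekumar and Toffano train Quantum Physics-Informed Neural Networks (QPINNs) on the Hamilton–Jacobi–Bellman (HJB) equation of Merton's problem. Their hypothesis spaces contain tensor-decomposed polynomials, and hence approximations of the solution. We ask whether this guarantee can be improved to the statement that a small loss implies an accurate model. We study the population version of their loss, with power utility and a positive interest rate. If rank and degree may grow, the loss can tend to zero while the value converges to any prescribed square-integrable function and the portfolio converges in measure to any prescribed feedback rule. For models concave in wealth, the tensor rank decides the question: vanishing loss forces convergence at every bounded rank, but not if the rank grows, however slowly. At unbounded rank, neither concavity with uniformly accurate boundary values nor $C^1$-accurate lateral boundary values without concavity ensures convergence. Imposing both gives a uniform error bound of optimal order.

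## 1 Introduction

**Classical challenges.** Merton's problem [1] asks how wealth should be divided between a bond and a stock. Its value function $v(t,x)$ solves a fully nonlinear PDE, and the allocation is read off from $v_x/v_{xx}$. A physics-informed method minimizes the mean-square errors in the equation and its boundary conditions. When the solution is unknown, this loss is the main evidence that training has succeeded.

**Quantum opportunities.** Wang et al. [2] build quantum circuits for sums of $R$ products of univariate polynomials, of size polynomial in the rank $R$ and the degree. The resulting QPINNs contain approximations of the value function, and they perform well in experiments with $R=1$ and $R=2$. The authors leave error guarantees open.

**Limitations of the loss.** The residual in [2] is the HJB equation multiplied by $v_{xx}$. This removes a denominator, but the time derivative now appears only in the product $v_tv_{xx}$. The loss therefore cannot see how fast a straight part of the graph moves.

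**Our approaches.** We use this freedom to replace any wealth profile by any other in arbitrarily short time, with bounded residual. The replacement passes through an infinite-dimensional family of profiles, so bounded rank prevents it. We turn this obstruction into a convergence proof. A second construction works inside the domain and survives exact lateral boundary values.

### Related works

Wang, Li, He and Wang [3] show that $L^p$ losses are unstable for certain HJB equations when $p$ is small relative to the dimension. Doumèche, Biau and Boyer [4] and Langer [5] obtain wrong minimizers from the finiteness of the collocation set. Bonito et al. [6] study the correct boundary norms for elliptic problems. The closest result is by Jimenez et al. [7], who show for a first-order Isaacs equation that rounded almost-everywhere solutions have small loss and a one-sided error.

Our counterexamples have one space variable, involve no sampling error, and reach every function. We know of no earlier result of this kind for Merton's equation, or of one in which tensor rank separates convergence from failure.

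We borrow three classical tools:

- linearization of Merton's equation by convex duality [8];
- the goal-reaching solution of Kulldorff and Browne [9, 10];
- the contact-set argument of Krylov and Tso [11, 12].

### Main contribution

- We construct zero-loss sequences with independently prescribed limiting value and portfolio (Theorem 1).
- For concave models, we prove that vanishing loss implies convergence if and only if the rank budget is bounded (Theorem 2 and Corollary 3).
- We show that two natural repairs fail separately (Theorem 4) and succeed together (Theorem 5).

Section 2 fixes the setting and Section 3 states the results. Section 4 interprets them and Section 5 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Merton portfolio optimization

Fix $\mu>r>0$, $\sigma>0$, $T>0$ and $\gamma\in(0,1)$, and let $U(x)=x^\gamma/\gamma$. Put
$$\kappa=\frac{(\mu-r)^2}{2\sigma^2},\qquad \nu=\frac{\gamma}{1-\gamma},\qquad \lambda=r\gamma+\kappa\nu .$$
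The residual used in [2] and the portfolio associated with a function $v$ are
$$\mathcal N[v]=(v_t+rxv_x)v_{xx}-\kappa v_x^2,\qquad \alpha[v]=-\frac{\mu-r}{\sigma^2}\,\frac{v_x}{xv_{xx}}.$$
The value function is $v^*(t,x)=e^{\lambda(T-t)}U(x)$, and $\mathcal N[v^*]=0$.

We work on $Q=[0,T]\times[0,1]$. Let $\Gamma$ be the union of the terminal side $t=T$ and the lateral sides $x=0$ and $x=1$. Concavity and monotonicity always refer to $x$.

### 2.2 Quantum/Classical PINN framework

**Definition 1 (Population loss).**
$$\mathcal L(v)=\|\mathcal N[v]\|_{L^2(Q)}^2+\|v-v^*\|_{L^2(\Gamma)}^2 .$$

Up to positive weights, this is the expectation of the loss of [2] under uniform sampling, plus a penalty on the side $x=0$. The extra penalty only strengthens our counterexamples, and Theorem 2 does not use it.

### 2.3 Polynomial variants

**Definition 2 (Tensor rank).** A function has tensor rank at most $R$ if its slices $v(t,\cdot)$ span a space of dimension at most $R$. A polynomial with this property is a tensor-decomposed (TD) polynomial $\sum_{i\le R}p_i(t)q_i(x)$.

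Every polynomial of degree $L$ in $x$ has rank at most $L+1$. By [2, Theorem 3], every TD polynomial on $[-1,1]^2$ is a constant multiple of the output of their circuit. After rescaling time, our polynomials therefore belong to both models of [2], provided the rank, degree and output scaling are large enough.

**Definition 3 (Zero-loss sequence).** This is a sequence of TD polynomials $v_n$ with $\mathcal L(v_n)\to0$ and $\|\mathcal N[v_n]\|_{L^q(Q)}\to0$ for every $q<\infty$. Ranks and degrees may depend on $n$.

## 3 Main results

### 3.1 Summary

| Assumptions besides $\mathcal L\to0$ | Outcome | Reference |
|---|---|---|
| None | Any value and any portfolio | Theorem 1(a) |
| Concavity | Any continuous concave nondecreasing value with the correct data | Theorem 1(b) |
| Concavity, bounded rank | Only $v^*$ | Theorem 2 |
| Uniform boundary fit, $C^1$ lateral fit | The all-cash value can occur | Theorem 4(a) |
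| Concavity, uniform boundary fit | A wrong value can occur | Theorem 4(b) |
| Concavity, uniform boundary fit, $W^{1,1}$ lateral fit | Only $v^*$, with a linear error bound | Theorem 5(b) |

*Table 1. What a vanishing loss implies.*

### 3.2 Unbounded tensor rank

**Theorem 1 (Arbitrary limits).**

*(a) For every $w\in L^2(Q)$ and every measurable $\bar\alpha:Q\to\mathbb R$, there is a zero-loss sequence with $v_n\to w$ in $L^2(Q)$ and $\alpha[v_n]\to\bar\alpha$ in measure.*

*(b) Let $w\in C(Q)$ be concave and nondecreasing, with $w=v^*$ on $\Gamma$. Then there is a zero-loss sequence of concave nondecreasing polynomials with $v_n\to w$ in $L^2(Q)$.*

Appendix A contains the proof. Taking $w=v^*$ in (a) shows that a small loss together with a small $L^2$ error still says nothing about the portfolio.

### 3.3 Bounded tensor rank

**Theorem 2 (Convergence at bounded rank).** *Fix $R$ and $0\le x_0<x_1\le1$. Let $v_n\in C^2([0,T]\times[x_0,x_1])$ be concave and of tensor rank at most $R$. Suppose that $\mathcal N[v_n]\to0$ in $L^1$ on this rectangle and that $v_n(T,\cdot)\to U$ in $L^2(x_0,x_1)$. Then $v_n\to v^*$ uniformly on $[0,T]\times I$ for every compact $I\subset(x_0,x_1)$.*

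Appendix B contains the proof. No lateral boundary condition and no bound on degrees or coefficients is needed.

**Corollary 3.** *Let $(R_n)$ be a nondecreasing sequence of positive integers. The following are equivalent:*

1. *$(R_n)$ is bounded.*
2. *Every sequence of concave TD polynomials $v_n$ of rank at most $R_n$ with $\mathcal L(v_n)\to0$ converges to $v^*$ in measure.*

*Proof.* Theorem 2 gives one direction. If $R_n\to\infty$, apply Theorem 1(b) to $v^*$ plus a small smooth interior bump. Delay and repeat the terms of that sequence until the rank budget is met. ∎

### 3.4 Stronger boundary conditions

With $y=xe^{r(T-t)}$, define
$$v^{\rm cash}(t,x)=\gamma^{-1}\max\{y^\gamma,\;y^{\lambda/r}\}.$$
This is the value of holding only the bond until time $T$, or until wealth reaches $1$ and the boundary value is paid. It equals $v^*$ on $\Gamma$ and is strictly smaller elsewhere.

**Theorem 4 (Wrong limits with accurate boundary values).**

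*(a) There is a zero-loss sequence such that $v_n\to v^{\rm cash}$ uniformly on $Q$, both lateral traces converge to those of $v^*$ in $C^1[0,T]$, and $\alpha[v_n]\to0$ in measure.*

*(b) There is a zero-loss sequence of concave nondecreasing polynomials that converges uniformly on $Q$ to a function $w$ with $w=v^*$ on $\Gamma$ and $w<v^*$ elsewhere.*

Appendix C contains the proof. To state the repair, put
$$\mathcal E(v)=\|\mathcal N[v]\|_{L^2(Q)}+\max_\Gamma|v-v^*|+\sum_{x\in\{0,1\}}\int_0^T|\partial_t(v-v^*)(t,x)|\,dt .$$
This quantity involves only the model and the boundary data.

**Theorem 5 (Error bounds).** *Let $v\in C^2(Q)$.*

*(a) At every point of $Q$,*
$$v-v^*\le\max_\Gamma(v-v^*)^++\sqrt{v^*/(2\kappa)}\;\|\mathcal N[v]\|_{L^2(Q)} .$$

*(b) If $v$ is concave, then $\max_Q|v-v^*|\le C\,\mathcal E(v)$, where $C$ depends only on $r,\kappa,\gamma,T$. Concave TD polynomials can make $\mathcal E$ arbitrarily small, and the first power of $\mathcal E$ is optimal.*

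Appendix D contains the proof. By Theorem 4, neither concavity nor the last term of $\mathcal E$ can be dropped from (b).

## 4 Financial interpretation

The experiments of [2] use $r=0.02$, $\mu=0.0219$, $\sigma=0.2$, $\gamma=0.95$ and $T=1$. For these values and $x>0$,
$$1\le v^*/v^{\rm cash}\le e^{\kappa\nu T}<1.00086 .$$
The limit in Theorem 4(a) is thus within $0.09\%$ of the true value. Its approximants nevertheless recommend holding almost no stock on most of the domain, while the optimal fraction is $95\%$.

Our counterexamples use growing rank and degree, so they do not contradict those experiments. Theorem 2 suggests a further benefit of low rank: it can make the loss informative.

## 5 Conclusion

The approximation guarantee of [2] cannot be improved to convergence under vanishing loss when the rank grows. For concave models it can be improved at each fixed rank, or at all ranks with a stronger boundary penalty.

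These results concern what the loss certifies. They do not identify exact minimizers or the output of a particular optimizer. We leave open a quantitative form of Theorem 2 and whether it holds without concavity.

## Appendix A Arbitrary limits derivation

Call $v$ *admissible* if it is Lipschitz and its distributional derivative $v_{xx}$ is bounded.

**Lemma 6.** *Every admissible $v$ on $Q$ is a uniform limit of polynomials whose derivatives $\partial_t,\partial_x,\partial_x^2$ and residuals converge to those of $v$ in every $L^q$, $q<\infty$. If $v$ is concave and nondecreasing, the polynomials can be chosen so.*

*Proof.* Average $v((1-\eta)z+\eta z')$ over $z'$ against a smooth probability density supported in the interior of $Q$. The result is smooth and inherits the shape constraints. As $\eta\to0$ it converges uniformly, and the three derivatives converge boundedly almost everywhere. Add $\eta(2x-x^2/2)$ to make the constraints strict, and approximate by a polynomial in $C^2(Q)$. ∎

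For $f\in C^2[0,1]$, let $f^\xi$ equal $f$ on $[0,\xi]$ and the tangent line of $f$ at $\xi$ on $[\xi,1]$.

**Lemma 7 (Reset).** *Let $f_0,f_1\in C^2[0,1]$ satisfy $|f_i|,|f_i'|,|f_i''|\le K$. On any time interval there is an admissible $v$ with first slice $f_0$ and last slice $f_1$ such that*
$$|v|\le2K,\qquad |v_x|,|v_{xx}|\le K,\qquad |\mathcal N[v]|\le(r+\kappa)K^2 .$$
*It is concave and nondecreasing if $f_0,f_1$ are. If $f_0=f_1$ on $[0,\xi_0]$ with $\xi_0>0$, all its slices can be taken of the form $f_i^\xi$ with $\xi\ge\xi_0$.*

*Proof.* Make three moves, each at constant speed.

1. Run through $f_0^\xi$ as $\xi$ decreases from $1$ to $0$.
2. Interpolate between the affine functions $f_0^0$ and $f_1^0$.
3. Run through $f_1^\xi$ as $\xi$ increases from $0$ to $1$.

The result is Lipschitz because $\partial_\xi f^\xi(x)=f''(\xi)(x-\xi)^+$. Almost everywhere either $v_t=0$ or $v_{xx}=0$, so $\mathcal N[v]=rxv_xv_{xx}-\kappa v_x^2$. The bounds and shape constraints follow. For the last claim, turn around at $\xi_0$ and omit the second move. ∎

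Frequent resets allow the time derivative to be chosen independently of the function.

**Lemma 8.** *Let $\varphi,\chi\in C^\infty(Q)$. There are admissible $v_m$ with $v_m(T,\cdot)=\varphi(T,\cdot)$ such that*
$$(v_m,\ \partial_xv_m,\ \partial_x^2v_m,\ \mathcal N[v_m])$$
*is bounded uniformly in $m$ and, outside a set of times of measure $T/m$, is within $O(1/m)$ of*
$$(\varphi,\ \varphi_x,\ \varphi_{xx},\ \mathcal N[\varphi]+\chi\varphi_{xx}).$$
*If $\varphi_x>0>\varphi_{xx}$ on $Q$, then $v_m$ is concave and nondecreasing for large $m$.*

*Proof.* Put $t_i=iT/m$. Let $\tau(t)$ map $[t_{i-1}+T/m^2,t_i]$ affinely onto $[t_{i-1},t_i]$, and on the former interval set
$$v_m(t,x)=\varphi(\tau,x)+(\tau-t_i)\chi(\tau,x).$$
There $\partial_tv_m=\varphi_t+\chi+O(1/m)$, while $v_m$ and its first two $x$-derivatives are within $O(1/m)$ of those of $\varphi$. On $[t_{i-1},t_{i-1}+T/m^2]$, apply Lemma 7 with $f_0=\varphi(t_{i-1},\cdot)$ and $f_1=f_0-(T/m)\chi(t_{i-1},\cdot)$. ∎

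*Proof of Theorem 1.* (a) We first fit the value, portfolio and boundary data, ignoring the residual. Let $c_*=(\mu-r)/\sigma^2$. Choose step functions $w_1$ and $c$ on a rectangular grid, with $c$ nowhere zero, so that $w_1$ is close to $w$ in $L^2$ and $-c_*/(xc)$ is close to $\bar\alpha$ in measure.

Refine the grid. On a cell whose center has wealth coordinate $x_j$, put
$$P_j=w_1+(x-x_j)+\tfrac12c\,(x-x_j)^2 .$$
As the mesh tends to zero, $P_j-w_1\to0$ and $x\alpha[P_j]\to-c_*/c$ uniformly.

Take a smooth $\varphi_0$ uniformly close to $v^*$. Take smooth cutoffs $0\le\zeta_j\le1$, supported inside the cells and equal to $1$ on nearly all of each cell. Approximate $\varphi_0+\sum_j\zeta_j(P_j-\varphi_0)$ in $C^2$ by a polynomial $\varphi$. Then $\varphi$ approximates $w$, $\bar\alpha$ and the boundary data as closely as desired. The polynomial $\varphi_{xx}$ is not identically zero, so it is nonzero almost everywhere.

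Now take $\chi=-\mathcal N[\varphi]\varphi_{xx}/(\varphi_{xx}^2+\eta)$. Then
$$\mathcal N[\varphi]+\chi\varphi_{xx}=\frac{\eta\,\mathcal N[\varphi]}{\varphi_{xx}^2+\eta},$$
which tends to $0$ in every $L^q$ as $\eta\to0$. Fix a small $\eta$ and apply Lemma 8. As $m\to\infty$, we have $v_m\to\varphi$ in $L^2(Q)$ and $L^2(\Gamma)$, and $\alpha[v_m]\to\alpha[\varphi]$ in measure. Apply Lemma 6 and choose a diagonal sequence with $\|\mathcal N[v_n]\|_{L^n}\le1/n$.

(b) The smoothing in Lemma 6 gives a smooth $\varphi$ uniformly close to $w$ with $\varphi_x>0>\varphi_{xx}$. Take $\chi=-\mathcal N[\varphi]/\varphi_{xx}$ and conclude in the same way. ∎

## Appendix B Bounded tensor rank derivation

### B.1 The dual equation

For a concave $v\in C^2([0,T]\times[x_0,x_1])$, define
$$f(s,x)=e^{-\lambda s}v(T-s,x),\qquad W(s,p)=\max_{x_0\le x\le x_1}\big(f(s,x)-px\big),$$
$$N(s,x)=e^{-2\lambda s}\mathcal N[v](T-s,x)=-(f_s+\lambda f-rxf_x)f_{xx}-\kappa f_x^2 .\tag{1}$$
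The function $W$ is convex and $1$-Lipschitz in $p$. Also $f(s,x)=\min_p(W(s,p)+px)$, with the minimum attained at $p=f_x(s,x)$. Let
$$\mathcal A=\kappa p^2\partial_p^2+(\lambda-r)p\,\partial_p-\lambda .$$

The true solution corresponds to $f=U$. Denote its transform by $W^*$, and put $x^*(p)=p^{-\nu-1}$. Whenever $x^*(p)\in(x_0,x_1)$, this point is the maximizer, $W^*(p)=p^{-\nu}/\nu$, and $\mathcal AW^*=0$.

**Lemma 9.** *For each $s$, the measure $(\partial_s-\mathcal A)W$ is the sum of three terms:*

- *the image of $N\,dx$ under $x\mapsto f_x(s,x)$;*
- *the density $(f_s+\lambda f)(s,x_0)-rx_0p$ on $\{p>f_x(s,x_0)\}$;*
- *the density $(f_s+\lambda f)(s,x_1)-rx_1p$ on $\{p<f_x(s,x_1)\}$.*

*Proof.* For all but countably many $p$ the maximizer $x$ is unique. Then $W_s=f_s$ and $W_p=-x$, so
$$W_s-(\lambda-r)pW_p+\lambda W=f_s+\lambda f-rxp .$$
Outside the range of $f_x$, this gives the two densities. Inside that range, substitute $p=f_x$ and $|dp|=-f_{xx}\,dx$. Finally, $W_{pp}$ is the image of $dx$ under $f_x$. Subtracting $\kappa p^2W_{pp}$ and using (1) gives the first term. ∎

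### B.2 Proof of Theorem 2

We may assume that $I$ is an interval with an interior point $\bar x$. It suffices to show that every subsequence has a further subsequence converging as claimed. Let $X_n$ be the span of the slices of $f_n$, so that $\dim X_n\le R$.

**Step 1: some tangent continuation stays away from $X_n$.** Choose $R+1$ distinct points $b\in(\max I,x_1)$. The functions $U^b$ are linearly independent on $[\bar x,x_1]$, because their second derivatives jump at distinct points. Hence there is $\eta>0$ such that no $R$-dimensional space is within uniform distance $\eta$ of all of them. After passing to a subsequence, one fixed $U^b$ has distance at least $\eta$ from every $X_n$ on $[\bar x,x_1]$.

In the same way, decreasing $\eta$ if needed, choose $a\in(x_0,\min I)$ so that $U$, continued by its tangent to the left of $a$, has distance at least $\eta$ from every $X_n$ on $[x_0,\bar x]$.

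Put $J=[p_1,p_2]=[U'(b),U'(a)]$. Both continuations are restrictions of
$$\hat U(x)=\min_{p\in J}\big(W^*(p)+px\big).$$

**Step 2: the boundary terms vanish on $J$.** We claim that, for small $\eta'\in(0,\eta)$, every slice with $\max_J|W_n-W^*|\le\eta'$ satisfies
$$\partial_xf_n(I)\subset J,\qquad \partial_xf_n(x_1)<p_1,\qquad \partial_xf_n(x_0)>p_2 .\tag{2}$$

If $\partial_xf_n>p_2$ somewhere on $I$, then $-\partial_pW_n\ge\min I$ on $J$. But $-\partial_pW^*<\min I$ on a fixed interval near $p_2$, which is a contradiction for small $\eta'$. The case $\partial_xf_n<p_1$ is symmetric. This proves the first assertion.

If $\partial_xf_n(x_1)\ge p_1$, then all slopes on $[\bar x,x_1]$ lie in $J$. There $f_n=\min_J(W_n+px)$, so $|f_n-\hat U|\le\eta'$, contrary to Step 1. The third assertion is symmetric.

**Step 3: passage to the limit.** By concavity, $f_n(0,\cdot)\to U$ locally uniformly on $(x_0,x_1)$, and so $W_n(0,\cdot)\to W^*$ uniformly on $J$. Let $s_n$ be the first time at which $\max_J|W_n-W^*|=\eta'$, or $T$ if there is none. For $s\le s_n$, (1) and (2) give
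$$\int_J|\partial_sW_n|\,dp=\int_{\{\partial_xf_n\in J\}}|\partial_sf_n\,\partial_x^2f_n|\,dx\le C+\int|N_n|\,dx .$$
Since $W_n$ is $1$-Lipschitz in $p$, it follows that
$$\max_J|W_n(s,\cdot)-W_n(s',\cdot)|\le C\big(|s-s'|+\|N_n\|_{L^1}\big)^{1/2}\qquad(s,s'\le s_n).$$

Along a subsequence, $s_n\to s_\infty$ and $W_n(\min(s,s_n),p)$ converges uniformly on $[0,T]\times J$ to a continuous function $W$. By Lemma 9 and (2), $W_s=\mathcal AW$ in the sense of distributions on $(0,s_\infty)\times\operatorname{int}J$.

By (2), the stopped functions $f_n$ converge uniformly on $[0,T]\times I$ to
$$w(s,x)=\min_{p\in J}\big(W(s,p)+px\big).$$
Vanishing of all evaluation determinants of order $R+1$ passes to the limit. So the slices of $w$ span a space $X\subset C(I)$ of dimension at most $R$, and $U\in X$.

**Step 4: uniqueness in $X$.** Let $s_0\le s_\infty$ be the last time up to which $W=W^*$, and suppose $s_0<s_\infty$. As $X$ is finite-dimensional, there are finitely many smooth functions $K_i$, compactly supported in $U'(\operatorname{int}I)$, such that
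$$\|h\|_\infty\le C\sum_i\Big|\int K_i(p)\,h(x^*(p))\,dp\Big|\qquad(h\in X).\tag{3}$$

Let $p$ lie in the support of some $K_i$, and let $-x(s,p)$ be a subgradient of $W(s,\cdot)$ at $p$. By convexity, $x(s,p)\to x^*(p)$ uniformly as $s\downarrow s_0$. In particular $x(s,p)\in I$ for $s$ near $s_0$. With $h^s=w(s,\cdot)-U\in X$, we then have
$$h^s(x^*(p))\le W(s,p)-W^*(p)\le h^s(x(s,p)).\tag{4}$$

The unit ball of $X$ is equicontinuous, so the outer terms of (4) differ by $o(\|h^s\|_\infty)$. Combining (3), (4) and the equation for $W-W^*$ gives, for $s$ near $s_0$,
$$\|h^s\|_\infty\le C\sum_i\Big|\int K_i\,(W(s,\cdot)-W^*)\,dp\Big|\le C'\int_{s_0}^s\|h^{s'}\|_\infty\,ds' .$$
Gronwall's inequality yields $h^s=0$. By (4), $W(s,\cdot)=W^*$ on an open interval of $p$.

In the variable $\log p$, the equation is a heat equation with constant coefficients, so its solutions are analytic in $p$. Thus $W(s,\cdot)=W^*$ on all of $J$, contradicting the choice of $s_0$.

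Hence $W=W^*$ up to time $s_\infty$. The threshold $\eta'$ is therefore not reached for large $n$. So $s_n=T$ and $f_n\to U$ uniformly on $[0,T]\times I$. ∎

## Appendix C Wrong limits derivation

### C.1 The all-cash limit

For a function $g(s,z)$, put $e_g=g_sg_{zz}+\kappa(1+g_z)^2$.

**Lemma 10.** *For every $q<\infty$ and $\varepsilon>0$ there is a smooth $g$ on $(-\infty,T]\times\mathbb R$ with the following properties. It is $1$-periodic in $z$ and vanishes for $s\le0$ and for $z\in\mathbb Z$. On $[0,T]\times[0,1]$, we have $\|e_g\|_{L^q}\le\varepsilon$, and $g_{zz}\ne0$ outside a set of measure $\varepsilon$.*

*Proof.* Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\zeta=\Phi^{-1}(z)$. Let $\omega(s)=\sqrt{2\kappa s}\,\psi(s/\eta)$, where $\psi$ is a smooth cutoff equal to $0$ near $0$ and to $1$ on $[1,\infty)$. Following [9, 10], take $B=\Phi(\zeta+\omega)$. Then
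$$B_z=e^{-\omega\zeta-\omega^2/2},\qquad B_{zz}=-\frac{\omega B_z}{\phi(\zeta)},\qquad B_s=\omega'B_z\,\phi(\zeta).$$
For $g_0=B-z$ this gives $e_{g_0}=(\kappa-\omega\omega')B_z^2$. The first factor is bounded independently of $\eta$ and vanishes for $s\ge\eta$. Since $\int_0^1B_z^{2q}\,dz=e^{q(2q-1)\omega^2}$, we obtain $\|e_{g_0}\|_q^q=O(\eta)$. Fix a small $\eta$.

Let $d=\min(z,1-z)$. The Gaussian tail bounds give $|\zeta|\le\sqrt{2\log(1/d)}$ and $d/2\le\phi(\zeta)\le(1+|\zeta|)d$. Hence, for each $\iota>0$,
$$|\partial_z^kg_0|\le Cd^{1-k-\iota}\quad(k=0,1,2),\qquad |\partial_sg_0|\le Cd^{1-2\iota}.$$

Multiply $g_0$ by a cutoff equal to $0$ for $d\le\delta$ and to $1$ for $d\ge2\delta$, with $k$th derivative $O(\delta^{-k})$. The product $g$ satisfies $|e_g|\le C\delta^{-3\iota}$ on $\{d\le2\delta\}$. This region contributes $O(\delta^{1-3\iota q})$ to $\|e_g\|_q^q$, which tends to zero with $\delta$ if $\iota<1/(3q)$. Also $g_{zz}\neq0$ whenever $s\ge\eta$ and $d\ge2\delta$. Extend $g$ periodically in $z$ and by zero to negative times. ∎

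*Proof of Theorem 4(a).* Write $v(t,x)=u(s,y)$ with $s=T-t$ and $y=xe^{rs}$. Then
$$\mathcal N[v]=-e^{2rs}(u_su_{yy}+\kappa u_y^2),\qquad \alpha[v]=-\frac{\mu-r}{\sigma^2}\frac{u_y}{yu_{yy}} .$$
The domain is $S_0(y)\le s\le T$, where $S_0(y)=\max(0,r^{-1}\log y)$.

Choose a smooth $F$ on $[0,e^{rT}]$ with $F'>0$ and $F(0)=0$, equal to $y^{\lambda/r}/\gamma$ for $y\ge1$ and uniformly close to $U$ on $[0,1]$. Choose a smooth $S$ with $S_0\le S\le S_0+\varepsilon$. With $g$ from Lemma 10, set
$$u(s,y)=F(y)+hF'(y)\,g\big(s-S(y),\,y/h\big).$$
On $\Gamma$ we have $u=F$, so the lateral data hold exactly. As $h\to0$, we have $u\to F$ uniformly, and
$$u_s=hF'g_s,\qquad u_y=F'(1+g_z)+O(h),\qquad u_{yy}=h^{-1}F'g_{zz}+O(1).$$

Therefore $u_su_{yy}+\kappa u_y^2=F'^2e_g+O(h)$. Averaging over the periodic variable, and using $e_g=\kappa$ at negative times, gives
$$\limsup_{h\to0}\|\mathcal N[v]\|_q^q\le C_{F,q}\,(\varepsilon^q+\kappa^q\varepsilon).$$
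Moreover $\alpha[v]=O(h)$ wherever $y$ and $|g_{zz}|$ are bounded away from zero. Such sets exhaust the domain up to measure $O(\varepsilon)$.

Choose $F$ and $q$, then $\varepsilon$, then $h$. Approximate the smooth function $v$ by a polynomial in $C^2(Q)$ and take a diagonal sequence. ∎

### C.2 A concave limit

Let $P_\tau$ be the geometric Brownian motion with generator $\mathcal A+\lambda$ and $P_0=1$. We also use the symmetry
$$v(t,x)\ \longmapsto\ v\big(t,\,x+\rho e^{-r(T-t)}\big),\tag{5}$$
which preserves the equation $\mathcal N=0$.

*Proof of Theorem 4(b).* We first build an exact solution that is too small at $x=1$. For $p\ge1/2$, let
$$Z(s,p)=e^{-\lambda s}\,\mathbb P(pP_s\le1/4).$$
This function is smooth up to $s=0$, vanishes there, is positive for $s>0$, and solves $Z_s=\mathcal AZ$. It and its derivatives decay faster than any power of $p$, uniformly for $s\le T$.

For small $\eta>0$, the function $\widetilde W=p^{-\nu}/\nu-\eta Z$ therefore has $\widetilde W_{pp}>0$, and $-\widetilde W_p$ decreases from a value above $2$ to $0$. For $0\le x\le2$, set
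$$\tilde w(T-s,x)=e^{\lambda s}\inf_{p\ge1/2}\big(\widetilde W(s,p)+px\big).$$
This function is continuous. For $x>0$ it is smooth, with $\tilde w_x>0>\tilde w_{xx}$. Its normalized residual (1) equals $(\widetilde W_s-\mathcal A\widetilde W)/\widetilde W_{pp}=0$. It agrees with $v^*$ at $t=T$ and at $x=0$, and is strictly smaller elsewhere.

The value at $x=1$ of the tangent to $\tilde w(t,\cdot)$ at $\xi$ decreases strictly from $+\infty$ to $\tilde w(t,1)$ as $\xi$ runs over $(0,1]$. It therefore equals $v^*(t,1)$ at a unique $\xi(t)$, which is continuous and positive. Define
$$w(t,\cdot)=\tilde w(t,\cdot)^{\xi(t)} .$$
Then $w=v^*$ on $\Gamma$. By concavity of $v^*$, we have $w<v^*$ elsewhere.

Let $\tilde w_\rho\in C^\infty(Q)$ be the shift (5) of $\tilde w$, for small $\rho>0$. Choose a smooth $c:Q\to[\rho,1]$ equal to $1$ for $x\le\xi(t)$ and to $\rho$ for $x\ge\xi(t)+\rho$. Define $\varphi$ by $\varphi_{xx}=c\,\partial_x^2\tilde w_\rho$, with the same value and slope as $\tilde w_\rho$ at $x=0$. Then $\varphi_x>0>\varphi_{xx}$ and
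$$\int_{\xi(t)}^1|\varphi_{xx}|\,dx\le C\rho,\tag{6}$$
with $C$ independent of $\rho$. In particular $\varphi\to w$ uniformly as $\rho\to0$.

Apply Lemma 8 with $\chi=-\mathcal N[\varphi]/\varphi_{xx}$, which vanishes for $x\le\xi(t)$. By the last part of Lemma 7, the $i$th reset needs only tangents at points of $[\xi(t_{i-1}),1]$. So (6) gives $\limsup_m\|v_m-\varphi\|_\infty\le C\rho$. Lemma 6 and a diagonal choice finish the proof. ∎

## Appendix D Error bounds derivation

### D.1 The one-sided bound

*Proof of Theorem 5(a).* Let $\delta=\max_\Gamma(v-v^*)^+$, and suppose $M=(v-v^*)(z_0)-\delta>0$ at some $z_0\in Q$. Consider the triangle
$$\Delta=\{(a,b):a,b>0,\ a+b\,v^*(z_0)<M\}.$$
For $(a,b)\in\Delta$, the exact solution $\psi=(1+b)v^*+a+\delta$ lies above $v$ on $\Gamma$ and below $v$ at $z_0$. At the largest time at which they meet, they touch at an interior point. There $v_x=\psi_x$, and
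$$A=\psi_t-v_t\ge0,\qquad B=\psi_{xx}-v_{xx}\ge0 .$$

Put $D=-(\psi_t+rx\psi_x)>0$, so that $D|\psi_{xx}|=\kappa\psi_x^2$. Since $\psi_x\ge v_x^*\ge1$,
$$\mathcal N[v]=(D+A)(|\psi_{xx}|+B)-\kappa\psi_x^2\ge A|\psi_{xx}|+BD\ge2\sqrt{\kappa AB}.$$

The parameters are recovered from the contact point by the $C^1$ map
$$b=v_x/v_x^*-1,\qquad a=v-\delta-(1+b)v^* .$$
At such a point $da=-A\,dt-v^*db$ and $b_x=-B/v_x^*$. The Jacobian thus has modulus $AB/v_x^*\le\mathcal N[v]^2/(4\kappa)$. The contact points cover $\Delta$, so the area formula gives
$$\frac{M^2}{2v^*(z_0)}\le\frac{\|\mathcal N[v]\|_2^2}{4\kappa}.\qquad∎$$

### D.2 The two-sided bound

*Proof of Theorem 5(b).* Put $\varepsilon=\mathcal E(v)$. Part (a) gives $v\le v^*+C\varepsilon$, and concavity gives $v\ge-\varepsilon$. We may therefore assume that $\varepsilon$ is small.

Use the notation of Appendix B.1 with $[x_0,x_1]=[0,1]$. Then $W^*=p^{-\nu}/\nu$ for $p\ge1$ and $W^*=1/\gamma-p$ for $p\le1$. Moreover
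$$W\ge W^*-\varepsilon\quad\text{if }s=0\text{ or }p\le1.\tag{7}$$
For $s_0\le T$, let
$$M=M(s_0)=\max_{s\le s_0}\|f(s,\cdot)-U\|_\infty=\max_{s\le s_0}\|W(s,\cdot)-W^*\|_\infty .$$
Put $p_c=\lambda/(r\gamma)>1$ and $c_0=W^*(p_c)-(1/\gamma-p_c)>0$. We show that $M\le c_0/3$ implies $M\le C\varepsilon$. Since $M(s_0)$ is continuous and $M(0)\le\varepsilon$, this proves the bound for small $\varepsilon$.

**A differential inequality.** Assume $M\le c_0/3$ and $s\le s_0$. Then $W(s,p_c)>f(s,1)-p_c$, so $f_x(s,1)<p_c$. The last density in Lemma 9 equals
$$\lambda/\gamma-rp-e^{-\lambda s}\partial_t(v-v^*)(T-s,1),$$
and $\lambda/\gamma-rp>0$ on its support. Both densities are therefore at least $-j(s)$, where
$$j(s)=\sum_{x\in\{0,1\}}|\partial_t(v-v^*)(T-s,x)|,\qquad \int_0^Tj\le\varepsilon .$$

For $p>0$, let $K_\tau(p,\cdot)$ be the density of $pP_\tau$, extended by zero to negative arguments. For $0<h\le1$, put $W^h(s,p)=\mathbb E\,W(s,pP_h)$. This function is $C^1$ in $s$ and smooth in $p$. As $\mathcal A$ commutes with dilations,
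$$(\partial_s-\mathcal A)W^h\ge-j(s)-\int_0^1K_h(p,f_x)\,|N|\,dx .\tag{8}$$
At a maximizer $x$ we have $|pW_p|=px\le f(s,x)-f(s,0)\le C$. Thus $W$ is Lipschitz in $\log p$, and $|W^h-W|\le C\sqrt h$.

**Comparison.** Fix $s_1\le s_0$ and $p>1$. Apply Itô's formula to $e^{-\lambda\tau}(W^h-W^*)(s_1-\tau,pP_\tau)$, stopped when $pP_\tau=1$ or $\tau=s_1$. By (7), (8) and the semigroup property,
$$(W^*-W)(s_1,p)\le2\varepsilon+C\sqrt h+\int_0^{s_1}\!\!\int_0^1K_{\tau+h}(p,f_x)\,|N|\,dx\,d\tau,\tag{9}$$
where $f_x$ and $N$ are evaluated at time $s_1-\tau$.

For $p\ge1$ and $0<\tau\le T+1$, the lognormal density satisfies
$$\|K_\tau(p,\cdot)\|_\infty\le C\tau^{-1/2},\qquad \|K_\tau(p,\cdot)''\|_{L^1}\le C\tau^{-1}.$$
Since $W^*_{pp}$ is bounded, integration by parts gives
$$\int_0^1K_\tau(p,f_x)\,dx=\int K_\tau W^*_{pp}+\int K_\tau''\,(W-W^*)\le C(1+M/\tau).$$
By the Cauchy–Schwarz inequality, the double integral in (9) is at most
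$$C\varepsilon\Big(\int_h^{T+1}\tau^{-1/2}(1+M/\tau)\,d\tau\Big)^{1/2}\le C\varepsilon\big(1+M/\sqrt h\big)^{1/2}.$$
Together with (7) and part (a), this yields
$$M\le C_1\sqrt h+C\varepsilon\big(1+M/\sqrt h\big)^{1/2},$$
where we may take $C_1\ge c_0$. If $M>0$, choosing $\sqrt h=M/(2C_1)$ gives $M\le C\varepsilon$.

**Attainability and sharpness.** The shifts (5) of $v^*$ are smooth, strictly concave exact solutions, and $\mathcal E\to0$ along them as $\rho\to0$. Polynomial approximation in $C^2$ preserves concavity and smallness of $\mathcal E$.

Now add $\eta$ times a fixed smooth interior bump, and take $\rho$ sufficiently small. For small $\eta$ the result is concave, has $\mathcal E=O(\eta)$, and has error at least a constant multiple of $\eta$. Hence no higher power of $\mathcal E$ bounds the error. ∎
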